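# Between One and Nothing: Anti-unification in Substitution-Closed Fragments of the Simply-Typed Lambda Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anti-unification over simply-typed λ-terms is unitary when generalizations must be higher-order patterns, and nullary when they are unrestricted. The fragments in between have been examined one at a time. We treat all *variants* together: the classes of terms that contain the patterns, are closed under substitution and subterms, and restrict each occurrence of a free variable separately. The signature is assumed to have a constant of every type.

We construct a variant strictly larger than the patterns, the *marked terms*, in which least general generalizations exist and are computable at all orders. No larger variant is unitary, and the terms of any unitary variant are marked apart from an ordering condition. Every variant with nested free variables has a problem without a finite complete set. Every variant in which a free variable heads an argument of a free variable is nullary. For second-order syntax we determine the type of every variant; there, the patterns are the only unitary one.

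## 1 Introduction

Anti-unification (AU) asks for the most specific expression of which two given expressions are instances. Plotkin and Reynolds [14, 15] showed that first-order terms always have such a *least general generalization* (lgg). For $f(a,a)$ and $f(b,b)$ it is $f(X,X)$. Proof generalization [12] and term indexing [13] need the same operation in the presence of binders; see [4] for a survey.

For simply-typed λ-terms, the outcome depends on which terms may serve as generalizations. Lggs exist among Miller's patterns [10, 12] and can be computed in linear time [1]. Cerna and Kutsia [3] obtained further unitary cases, some based on functions-as-constructors unification [9]. They forbid nested variables and impose *top-maximality*, a condition that refers to the input. At the other end, Cerna and Buran [2] proved that unrestricted AU is nullary, as is AU over their superpatterns. These results do not say how far one can go beyond patterns before lggs disappear, or which feature causes nullarity.

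We address both questions for all *variants* (Definition 1), over a signature with a constant of every type.

- **A maximal unitary variant.** We introduce the *marked terms*. They properly extend the patterns and have computable lggs at all orders, with no appeal to top-maximality (Theorem 1). No larger variant is unitary, and the terms of any unitary variant are marked apart from an ordering condition (Theorem 3).
- **Two obstructions.** No variant with nested variables is unitary or finitary. Every variant with *adjacent* variables, as in $X(Y(x))$, is nullary (Theorem 2).
- **A classification.** In second-order syntax we determine the type of every variant. At arbitrary order we do so for the variants that allow a binary free variable to take any two ground arguments of the same base type (Corollary 1). In particular, some variants with nested variables are not nullary.

A pattern records which bound variables are used. A marked term also records how they are used:

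| $s$ | $t$ | pattern lgg | marked lgg |
|---|---|---|---|
| $\lambda x.f(x(a,b))$ | $\lambda x.g(x(a,c))$ | $\lambda x.X(x)$ | $\lambda x.X(\lambda w.x(a,w))$ |
| $\lambda xy.h(x^6(y),x^{15}(y))$ | $\lambda xy.y$ | $\lambda xy.X(x,y)$ | $\lambda xy.X(\lambda w.x^3(w),y)$ |

The name comes from marked morphisms of free monoids, which send distinct letters to words with distinct first letters [6]. Ciobanu and Logan [5, Lemma 2.5] show that the images of such morphisms are closed under intersection. Our main technical step, Lemma 6, is an analogue for terms with binders and repeated subterms.

We also borrow decomposition and merging from pattern AU [1]. Theorem 2(b) adapts the selector and doubling substitutions of [2]. In other settings, complete sets have been obtained by requiring relevance [7] or by excluding neighbouring hedge variables [8]. Deterministic patterns are a different extension of Miller's class, whose unification problem is not unitary [11].

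## 2 Preliminaries

Types are built from a nonempty set of base types, one of which is called $\alpha$. The *target* of $\tau_1\to\cdots\to\tau_n\to\beta$ is the base type $\beta$. Following [2], we keep free variables $X,Y,\ldots$ apart from bound variables $x,y,\ldots$, and we assume a constant of every type. The letters $c,d,p$ denote constants of whatever type the context requires.

Terms are in η-long β-normal form $\lambda\bar x.h(\bar t)$, and a symbol stands for its η-expansion. We call $h$ the *head* and $\bar x$ the *parameters*. Heads of terms of the same type are compared after giving the terms the same parameters. A head is *rigid* if it is not a free variable. The size $|t|$ is the number of head occurrences in $t$.

A bound variable outside the scope of its binder is *loose*. The *names* of a term are its constants and loose variables. A term is *proper* if it has no loose variables, *ground* if it has no free variables, and *closed* if it is both. It is *$\bar x$-free* if no member of $\bar x$ is loose in it. Substitutions avoid capture and are written postfix. The sets of terms we generalize always leave infinitely many bound variables of each type unused, so fresh ones are available.

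In a *pattern*, the arguments of each free variable are distinct bound variables. A term has *nested* variables if a free variable occurs inside an argument of a free variable; otherwise it is *shallow*. It has *adjacent* variables if a free variable is the head of such an argument.

Let $\mathcal L$ be a set of terms, and let $s,t$ be closed terms of the same type. An *$\mathcal L$-generalization* of $s$ and $t$ is a proper $g\in\mathcal L$ with $g\sigma_1=s$ and $g\sigma_2=t$ for some *witnesses* $\sigma_1,\sigma_2$, which we may take to be closed. We write $g\le g'$ if $g\theta=g'$ for some $\theta$.

A set of $\mathcal L$-generalizations is *complete* if every $\mathcal L$-generalization lies below one of its members. A *minimal complete set* (mcsg) is a complete antichain. An mcsg exists exactly when every generalization lies below a maximal one. We call $\mathcal L$

- *unitary* if every pair $s,t$ has a singleton mcsg, whose member is an lgg;
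- *finitary* if every pair has a finite mcsg, but $\mathcal L$ is not unitary;
- *infinitary* if every pair has an mcsg, and some mcsg is infinite;
- *nullary* if some pair has no mcsg.

## 3 Results

We first fix the classes of terms to be compared.

**Definition 1.** A set $\mathcal L$ of terms is a *variant* if the following hold.

- **(V1)** $\mathcal L$ contains all patterns.
- **(V2)** $\mathcal L$ is closed under subterms, abstraction, and forming $h(\bar t)$ with $h$ rigid.
- **(V3)** $\mathcal L$ is closed under renaming a single occurrence of a free variable.
- **(V4)** If $t\in\mathcal L$ is proper and the range of $\sigma$ lies in $\mathcal L$, then $t\sigma\in\mathcal L$.

By (V2), condition (V4) extends to any $t\in\mathcal L$ that shares no loose variable with the range of $\sigma$.

**Example 1.** The patterns and the set of all terms are variants. Two more arise by requiring every argument of a free variable to be

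- a bound variable or a ground term of base type (the variant $\mathcal S$); or
- a bound variable or a term of base type with a rigid head (the variant $\mathcal G$).

Both satisfy (V4), because passing such arguments to a term only renames variables and inserts terms of base type. Linear terms and superpatterns do not form variants.

### 3.1 Marked Terms

**Definition 2.** We define four notions by simultaneous induction on size.

- A *code* is a list of blocks with pairwise distinct heads.
- A term is *marked* if the arguments of each occurrence of a free variable form a code.
- A *template* is a marked term in which the heads of these arguments are bound within the term.
- A *block* is a ground term $\lambda\bar w.G$, with $G$ of base type, whose head is a loose variable. When the $\bar w$ are read as free variables, $G$ must be a template, and $\bar w$ must list its free variables in left-to-right order of first occurrence.

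The set of marked terms is $\mathcal M$. Allowing $\bar w$ to list the free variables in any order defines *weak* blocks and codes, and *weakly marked* terms.

**Example 2.** The η-expansion of a bound variable is a block, so patterns are marked. Further blocks are
$$x(a),\qquad \lambda w.x(w,f(w)),\qquad \lambda w.x(\lambda y.w(y(a))).$$
None of $f(x)$, $\lambda w.x(a)$ and $\lambda w.x(w(a))$ is a block. The term $\lambda ww'.x(w',w)$ is only a weak block.

An *$\bar x$-code* is a code $\varphi=(b_1,\ldots,b_n)$ whose heads are among $\bar x$. We attach to it fresh bound variables $\bar v$ with the types of the $b_i$. For an $\bar x$-free term $M$, let $M[\varphi]$ be the result of replacing each $v_i$ by $b_i$ and normalizing. The set of all terms obtained this way, for any choice of $\bar v$, is $\langle\varphi\rangle$. We apply $[\varphi]$ memberwise to lists, sets and substitutions.

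The operation $[\varphi]$ commutes with abstraction and with heads other than $\bar v$. If $b_i=\lambda\bar w.G$, then
$$v_i(\lambda\bar v_1.N_1,\ldots,\lambda\bar v_m.N_m)[\varphi]\;=\;G\text{ with each }w_k(\psi)\text{ replaced by }N_k[\varphi,\psi].\tag{1}$$
Here $\psi$ replaces $\bar v_k$. The concatenation $\varphi,\psi$ is again a code, because the heads of $\psi$ are bound in $G$.

**Lemma 1.**

(a) The head of $M[\varphi]$ is the image of the head of $M$ under the injective map that sends $v_i$ to the head of $b_i$ and fixes the other heads.

(b) The map $M\mapsto M[\varphi]$ is injective, and $|M|\le|M[\varphi]|$. Every name of $M$ outside $\bar v$ is a name of $M[\varphi]$.

(c) If $M$ is marked, a template or a block, then so is $M[\varphi]$. In that case both have the same free variables in the same order of first occurrence.

(d) Let $g$ be a template. Then $g\sigma$ determines $\sigma$ on the free variables of $g$. If the range of $\sigma$ consists of marked terms (templates), then $g\sigma$ is marked (a template).

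*Proof.* Part (a) is immediate.

(b) We use induction on $|M|$, for all codes at once. If $M[\varphi]=M'[\varphi]$, the heads of $M$ and $M'$ agree by (a). Suppose this head is $v_i$. Every $w_k$ occurs in $G$, so (1) gives $N_k[\varphi,\psi]=N_k'[\varphi,\psi]$ for some $\psi$, and hence $N_k=N_k'$. Other heads commute with $[\varphi]$. The remaining claims follow by the same induction, since (1) keeps a copy of every $N_k$.

(c) Call a loose variable *active* if it heads an argument of a free variable. Templates are the marked terms without active variables. We use induction on $|M|$ and also show that the active variables of $M[\varphi]$ are images of active variables of $M$.

If $M=X(\psi)$, the members of $\psi[\varphi]$ are blocks by induction and have distinct heads by (a). If $M$ has head $v_i$, the terms $N_k[\varphi,\psi]$ in (1) are marked by induction, and the images of $\bar v_k$ are bound in $G$. The order of first occurrences is kept because $w_1,\ldots,w_m$ first occur in this order. The other cases are immediate, and the claim for a block follows from the claim for its body.

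(d) The term $g\sigma$ arises from $g$ by replacing each $X(\psi)$ by $M[\psi]$, where $X\sigma=\lambda\bar v.M$. Apply (b) and (c), including the statement on active variables. ∎

Proper marked terms are templates, so Lemma 1(d) shows that $\mathcal M$ is a variant. We will use the following facts without comment.

- If $h\notin\bar x$, then $h(\bar T)\in\langle\varphi\rangle$ iff all $T_k\in\langle\varphi\rangle$.
- A term of base type with head in $\bar x$ lies in $\langle\varphi\rangle$ iff it is $b_i(\bar T)$ with all $T_k\in\langle\varphi\rangle$.
- If $y\notin\bar x$ and $\lambda y.T\in\langle\varphi\rangle$, then $T\in\langle\varphi\rangle$. The converse holds if $\varphi$ is $y$-free.

**Lemma 2.** Let $\varphi$ be an $\bar x$-code and $b$ an $\bar x$-free block. If $b(\bar T)\in\langle\varphi\rangle$, then all $T_k\in\langle\varphi\rangle$.

*Proof.* We prove this together with a second statement.

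(∗) Let $\psi$ be an $\bar x$-free $\bar y$-code, where $\bar y$ is disjoint from $\bar x$ and $\varphi$ is $\bar y$-free. If $M[\psi]\in\langle\varphi\rangle$, then $M\in\langle\varphi\rangle$.

The induction is on the size of $b(\bar T)$, respectively $M[\psi]$, for all codes at once. At each size the lemma is proved first.

Let $b=\lambda\bar w.G$ and $T_k=\lambda\bar v_k.M_k$. Descend in $G$ to an occurrence $w_k(\psi)$. No head on the way is in $\bar x$, so the smaller term $M_k[\psi]$ lies in $\langle\varphi\rangle$. By (∗), so do $M_k$ and $T_k$.

For (∗) we may assume $M=h(\bar N)$. If $h\notin\bar x$, then $M[\psi]$ is either $h$ or a block of $\psi$, applied to $\bar N[\psi]$. Using the lemma in the second case, the smaller terms $N_k[\psi]$ lie in $\langle\varphi\rangle$. By induction so do the $N_k$, and hence $M$.

If $h\in\bar x$, then $M[\psi]=b_i(\bar T)$ with all $T_k\in\langle\varphi\rangle$. The lemma, applied to the code $\psi$ and the block $b_i$, gives $\bar T=\bar T'[\psi]$. By induction all $T_k'\in\langle\varphi\rangle$. Injectivity of $[\psi]$ gives $M=b_i(\bar T')\in\langle\varphi\rangle$. ∎

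### 3.2 Hulls

For $\bar x$-codes, write $\psi\sqsubseteq\varphi$ if $\psi=\chi[\varphi]$ for some $\bar v$-code $\chi$. Since $N[\chi][\varphi]=N[\chi[\varphi]]$, this relation is transitive and implies $\langle\psi\rangle\subseteq\langle\varphi\rangle$.

**Definition 3.** Let $S$ be a set of ground terms of base type. An $\bar x$-code $\psi$ is a *hull* of $S$ if $S\subseteq\langle\psi\rangle$, and $\psi\sqsubseteq\varphi$ for every $\bar x$-code $\varphi$ with $S\subseteq\langle\varphi\rangle$. The set $S$ is *primitive* for $\bar x$ if $\bar x$ itself is a hull.

Hulls will supply the arguments of the free variables in an lgg. Their existence is proved in Section 3.3.

**Lemma 3.**

(a) If $\varphi$ is a hull of $S[\varphi]$, then $S$ is primitive for $\bar v$.

(b) Let the families $(M_j)$ and $(M_j')$ be primitive for $\bar v$ and $\bar v'$. Suppose that $M_j[\varphi]=M_j'[\varphi']$ for all $j$, where $\varphi,\varphi'$ are $\bar x$-codes, and that the set of these terms has a hull. Then there are codes $\chi,\chi'$ with
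$$\varphi=\chi[\varphi'],\qquad M_j'=M_j[\chi],\qquad \chi[\chi']=\bar v.$$
All names of $\chi$ are among $\bar v'$.

*Proof.* (a) Let $S\subseteq\langle\psi\rangle$ for a $\bar v$-code $\psi$. As $S$ is $\bar x$-free, we may assume after renaming that $\psi$ is too. Then $S[\varphi]\subseteq\langle\psi[\varphi]\rangle$, so $\bar v[\varphi]=\varphi=\chi[\psi][\varphi]$ for some code $\chi$. Injectivity gives $\bar v=\chi[\psi]$, that is, $\bar v\sqsubseteq\psi$.

(b) A hull has the form $\psi[\varphi]$, and injectivity gives $M_j\in\langle\psi\rangle$ for all $j$. By primitivity $\bar v\sqsubseteq\psi$, so $\varphi\sqsubseteq\psi[\varphi]$. Thus $\varphi$ is a hull, and likewise $\varphi'$. Write $\varphi=\chi[\varphi']$ and $\varphi'=\chi'[\varphi]$. The other two equations follow by injectivity. The last claim follows from $\chi[\chi']=\bar v$ and Lemma 1(b). ∎

Next we track the bound variables that descend from $\bar v$. Give $v_i$ the *address* $i$. If a head with address $a$ has $\lambda\bar y.N$ as its $k$-th argument, give $y_l$ the address $a.k.l$. The *addresses of $\bar v$* are those arising in the η-expansions of $\bar v$.

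Blocks inside $\varphi$ receive the same addresses. The block $b_i$ has address $i$. If $\lambda\bar w.G$ has address $a$ and $w_k(\psi)$ occurs in $G$, then the $l$-th member of $\psi$ has address $a.k.l$. The *frame* of $\lambda\bar w.G$ consists of the head occurrences of $G$ outside the subterms $w_k(\psi)$. Iterating (1) gives the following.

**Observation 1.** The term $M[\varphi]$ is assembled from disjoint pieces. A head occurrence of $M$ with an address contributes at least one copy of the frame of every block occurrence with that address. Any other head occurrence contributes at least one copy of itself.

**Lemma 4.** Let $S$ be primitive for $\bar v$.

(a) Every address of $\bar v$ is the address of a head in $S$.

(b) If substituting a $\bar v$-code $\chi$ for $\bar v$ fixes every member of $S$, then $\chi=\bar v$.

*Proof.* (a) Suppose $a$ is missing. Obtain $\psi$ from the η-expansions of $\bar v$ by deleting the block with address $a$ and adjusting the types of the parameters. Deleting the unused binders with address $a$ from $M\in S$ gives a term $M_0$ with $M=M_0[\psi]$. Thus $S\subseteq\langle\psi\rangle$. No member of $\langle\psi\rangle$ has a head with address $a$, so $\bar v\not\sqsubseteq\psi$. This contradicts primitivity.

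(b) Sizes are preserved. By (a) and Observation 1, every block inside $\chi$ has a frame of size one and uses each parameter once. By the ordering condition it has the form
$$\lambda\bar w.y(\lambda\bar y_1.w_1(\psi_1),\ldots,\lambda\bar y_m.w_m(\psi_m)).$$
Hence there is one block per address. The substitution keeps the tree underlying each $M\in S$, and replaces a head with address $a$ by the head of the block with address $a$.

Every address occurs in $S$, and no member of $S$ changes. So the block with address $i$ has head $v_i$, and in each block the heads of $\psi_k$ are exactly $\bar y_k$, in order. This says that $\chi=\bar v$. ∎

### 3.3 Unitarity

A *table* is a nonempty set $R$ of ground substitutions with a common finite domain. The terms $X\rho$ with $\rho\in R$ are its *entries*. Writing $X\rho=\lambda\bar v.M_\rho$ with $\bar v$ fresh and $M_\rho$ of base type, we call $(M_\rho)_{\rho\in R}$ the *column* of $X$.

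**Definition 4.** A table is *reduced* if

- **(R1)** each column contains two terms with different heads;
- **(R2)** each column is primitive for its variables $\bar v$;
- **(R3)** for columns $(M_\rho)$ and $(M'_\rho)$ of distinct variables, no $\bar v'$-code $\chi$ satisfies $M'_\rho=M_\rho[\chi]$ for all $\rho$.

A *presentation* of a set $S$ is a pair $(g,R)$, where $g$ is a template, $R$ is a table on its free variables, and $S=\{g\rho\mid\rho\in R\}$. It is reduced if $R$ is.

By Lemma 1(d), the members of $R$ correspond bijectively to those of $S$. We will construct reduced presentations from hulls, and hulls from reduced presentations. The induction requires hulls to be compatible with codes, in the following sense.

> **H(n).** Let $\varphi$ be an $\bar x$-code replacing $\bar v$. Let $\bar z$ be disjoint from $\bar x$, $\bar v$ and the names of $\varphi$. Let $S$ be a set of $\bar x$-free ground terms of base type such that all members of $S[\varphi]$ have size at most $n$. Then there is an $\bar x$-free $\bar z$-code $\omega$ such that $S\subseteq\langle\omega\rangle$ and $\omega[\varphi]$ is a hull of $S[\varphi]$.

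With $\bar x$ and $\varphi$ empty, this says that sets of terms of size at most $n$ have hulls.

**Lemma 5.** Assume H(n). Let $S$ be a nonempty set of ground terms of the same type, with a common head and of size at most $n+1$.

(a) For every presentation $(g,R)$ of $S$, some instance of $g$ belongs to a reduced presentation. In particular, $S$ has a reduced presentation.

(b) If $(g,R)$ and $(g',R')$ are reduced presentations of $S$, there is a substitution $\kappa$ by templates without names such that $g=g'\kappa$ and $R'=\{\kappa\rho\mid\rho\in R\}$.

(c) If $(g,R)$ is reduced and a permutation of bound variables preserves $S$, then it preserves the set of loose variables of $g$. In particular, every loose variable of $g$ occurs in $S$.

(d) Let $\varphi$ be an $\bar x$-code and $R$ any $\bar x$-free reduced table. If the entries of $R[\varphi]$ have size at most $n$, then $R[\varphi]$ is reduced.

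*Proof.* (a) We instantiate $g$ in three stages, adjusting the table each time.

First, while the column of some $X$ has a common head $h$, apply
$$X\mapsto\lambda\bar v.h(\lambda\bar y_1.X_1(\bar v,\bar y_1),\ldots,\lambda\bar y_m.X_m(\bar v,\bar y_m)).$$
This terminates, since the total size of any fixed member of the table decreases. Now (R1) holds. As $S$ has a common head, the template has a rigid head, so all entries have size at most $n$.

Second, apply $X\mapsto\lambda\bar v.X'(\psi)$ for each $X$, where $\psi$ is a hull of its column. This gives (R2) by Lemma 3(a) and keeps (R1) by Lemma 1(a).

Third, while (R3) fails for $X$ and $X'$, eliminate $X'$ by $X'\mapsto\lambda\bar v'.X(\chi)$.

For the last sentence of (a), start from a single free variable.

(b) By (R1) and Lemma 1(a), the free variables of both templates stand exactly at the outermost positions where members of $S$ have different heads. Elsewhere the templates coincide.

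Suppose $X(\varphi)$ in $g$ faces $X'(\varphi')$ in $g'$, and index their columns by the members of $S$. Lemma 3(b) gives $\chi,\chi'$ with $\varphi=\chi[\varphi']$, $M'_j=M_j[\chi]$ and $\chi[\chi']=\bar v$. Put $X'\kappa=\lambda\bar v'.X(\chi)$.

It remains to show that this does not depend on the occurrence of $X'$. Suppose another occurrence yields a variable $X_1$, a column $(M^1_j)$ and a code $\chi_1$. Then
$$M_j=M_j'[\chi']=M_j^1[\chi_1[\chi']].$$
Condition (R3) gives $X_1=X$. Lemma 4(b) then gives $\chi_1[\chi']=\bar v=\chi[\chi']$, so $\chi_1=\chi$.

(c) By (b), all reduced presentations of $S$ have the same names in their templates. A permutation preserving $S$ maps reduced presentations to reduced presentations, which proves the first claim. A variable not occurring in $S$ can be swapped with infinitely many others, so it is not loose in $g$.

(d) Lemma 1(a) gives (R1).

For (R2), let $C$ be a column of $R$, with variables $\bar z$. Take $\omega$ from H(n) for $C$. Primitivity gives $\bar z=\chi[\omega]$ for a code $\chi$. By Lemma 1(b), the only names of $\chi$ are variables replaced by $\omega$. Applying $[\varphi]$ gives $\bar z=\chi[\omega[\varphi]]$. Hence $\bar z$ is a hull of $C[\varphi]$.

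For (R3), suppose $M'_\rho[\varphi]=M_\rho[\varphi][\chi]$ for all $\rho$. Both columns of $R[\varphi]$ are primitive. Lemma 3(b), applied to the codes $\chi$ and $\bar v'$, shows that the names of $\chi$ are among $\bar v'$. Thus $[\chi]$ commutes with $[\varphi]$. Injectivity gives $M'_\rho=M_\rho[\chi]$, contradicting (R3) for $R$. ∎

**Lemma 6.** H(n) holds for all $n$.

*Proof.* For $n=0$ the set $S$ is empty, and the empty code suffices. Assume H(n), and let $\varphi,\bar z,S$ be as in H(n+1).

*Construction.* Let $\mathcal C$ be the set of $\bar z$-codes $\psi$ with $S[\varphi]\subseteq\langle\psi\rangle$. Choose a set $W$ of fresh bound variables, infinitely many of each type, leaving infinitely many unused. Let $P$ consist of the ground terms $T$ of base type such that

- every loose variable of $T$ occurs in $S$ or belongs to $W$;
- $|T[\varphi]|\le n+1$;
- $T[\varphi]\in\langle\psi\rangle$ for every $\psi\in\mathcal C$.

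Then $S\subseteq P$. The set $\mathcal C$ is invariant under permutations of $W$, and hence so is $P$.

For $z\in\bar z$, let $P_z$ be the set of members of $P$ with head $z$. If it is nonempty, take a reduced presentation $(G_z,R_z)$. By Lemma 5(c), $G_z$ contains no loose variable from $\bar x$ or $W$. Abstracting its free variables in order of first occurrence gives a block $u_z$ with head $z$. Let $\omega$ be the list of these blocks.

*Claim.* For each $\psi\in\mathcal C$ we have $\omega[\varphi]\sqsubseteq\psi$, and all entries of each $R_z[\varphi]$ lie in $\langle\psi\rangle$.

Write $P_z[\varphi]=Q[\psi]$. The members of $Q$ are $\bar z$-free, have a common head, and have size at most $n+1$. Take a reduced presentation $(G,R)$ of $Q$. It is $\bar z$-free by Lemmas 5(c) and 1(b). Both
$$(G_z[\varphi],R_z[\varphi])\qquad\text{and}\qquad(G[\psi],R[\psi])$$
present $P_z[\varphi]$. Their templates have rigid heads, so their entries have size at most $n$. By Lemma 5(d), both are reduced.

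Apply Lemma 5(b) in both directions. The resulting substitutions $\kappa,\kappa'$ have no names, so they commute with $[\psi]$. Therefore
$$G_z[\varphi]=(G\kappa)[\psi],\qquad R_z[\varphi]=\{(\kappa'\rho)[\psi]\mid\rho\in R\}.$$
The second equation proves the assertion about entries. In the first, $G\kappa$ is a template, and by Lemma 1(c) its free variables first occur in the same order as in $G_z$. So $u_z[\varphi]$ is the image of a block under $[\psi]$. For different $z$ these blocks have different heads, which proves the claim.

*The inclusion $P\subseteq\langle\omega\rangle$.* We use induction on the size of $T\in P$. If its head is some $z\in\bar z$, write $T=u_z(\bar T)$, where the $T_k$ are entries of $R_z$. Otherwise write $T=h(\bar T)$.

In both cases $T_k[\varphi]\in\langle\psi\rangle$ for all $k$ and all $\psi\in\mathcal C$. In the first case this is the claim. In the second, $T[\varphi]$ is either $h$ or a $\bar z$-free block of $\varphi$, applied to $\bar T[\varphi]$, and Lemma 2 covers the latter.

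Write $T_k=\lambda\bar y.N$ with $\bar y$ from $W$ and $N$ of base type. Then $N\in P$ and $|N|<|T|$, so $N\in\langle\omega\rangle$. Since $\omega$ has no loose variable from $W$, we get $T_k\in\langle\omega\rangle$. Hence $T\in\langle\omega\rangle$.

It follows that $S\subseteq\langle\omega\rangle$ and $S[\varphi]\subseteq\langle\omega[\varphi]\rangle$. By the claim, $\omega[\varphi]$ is a hull. ∎

**Theorem 1.** The variant $\mathcal M$ is unitary. Closed terms $s,t$ of the same type have a marked lgg of size at most $2(|s|+|t|)$, and it can be computed.

*Proof.* Take a reduced presentation of $\{p(s),p(t)\}$. Its template has the form $p(G)$ and is proper by Lemma 5(c). Any marked generalization $g$ of $s$ and $t$ gives a presentation with template $p(g)$. Lemma 5(a) and (b) then yield $g\le G$.

Call a head occurrence of $G$ *solid* if it is neither a free variable nor a parameter of a block. By Lemma 4(a) and Observation 1, each solid occurrence has its own copy in $s$ or $t$, with the same number of arguments. Every other occurrence is the root or a child of a solid one. This gives the size bound.

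The solid heads are, up to renaming, symbols of $s$ or $t$, and they determine all remaining types. Hence $G$ belongs, up to renaming, to a computable finite set of templates.

Matching a template against a term is decidable. Indeed, the head of a term selects at most one block, and (1) reduces decoding to smaller terms and equality tests. We can therefore list the candidates that generalize $s$ and $t$, and select one that is an instance of all the others. ∎

### 3.4 Nested and Adjacent Variables

Our negative results use a link between generalization and unification. Call a variant $\mathcal L$ *filtering* if any two closed unifiers of two proper $\mathcal L$-terms are instances of one unifier whose range consists of proper $\mathcal L$-terms. Unifiers are compared on the free variables of the two terms.

**Lemma 7.** Let $\mathcal L$ be a variant. Let $e_1,e_2\in\mathcal L$ be proper terms with free variables $\bar X$ and closed unifiers $\sigma_1,\sigma_2$. Put $g_k=p(\bar X,e_k)$. Suppose some $\mathcal L$-generalization of $g_1\sigma_1$ and $g_1\sigma_2$ lies above both $g_1$ and $g_2$. Then $\sigma_1,\sigma_2$ are instances of one unifier by proper $\mathcal L$-terms. In particular, unitary variants are filtering.

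*Proof.* Write that generalization as $g_1\theta_1=g_2\theta_2$. The arguments $\bar X$ show that $\theta_1$ and $\theta_2$ agree on $\bar X$, that their values are proper $\mathcal L$-terms, and that $\sigma_1,\sigma_2$ are instances of $\theta_1$. The last argument shows that $e_1\theta_1=e_2\theta_1$. Both $g_k$ generalize $g_1\sigma_1$ and $g_1\sigma_2$, so an lgg satisfies the hypothesis. ∎

**Theorem 2.** Let $\mathcal L$ be a variant.

(a) If some term of $\mathcal L$ has nested variables, then $\mathcal L$ is not filtering, and some pair of terms has no finite complete set.

(b) If some term of $\mathcal L$ has adjacent variables, then $\mathcal L$ is nullary.

*Proof.* (a) By (V2) and (V3), $\mathcal L$ contains a proper term $\lambda\bar x.X(\bar t)$ in which no free variable is repeated and some $V$ occurs in $\bar t$. Replace all free variables other than $X$ and $V$ by constants. For proper $e\in\mathcal L$ of type $\alpha$, the term
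$$K_X(e)=c(\lambda\bar x.X(\bar t))\{V\mapsto\lambda\bar z.d(e)\}$$
belongs to $\mathcal L$. We choose $c$ with target $\alpha$.

Take distinct closed terms $a_0,a_1,\ldots$ of type $\alpha$ and put $e_n=K_{X_1}(K_{X_2}(a_n))$. For $i=1,2$, let $\sigma_i$ send $X_i$ to a constant of its type, and the other variable to a closed term that ignores its arguments. Each $\sigma_i$ erases $a_n$, so it unifies all the $e_n$.

Suppose both $\sigma_i$ are instances of $\theta$. For a fresh variable $H$ of type $\alpha$, the term $K_{X_i}(H)\theta$ contains $H$, because its instance $K_{X_i}(H)\sigma_i$ does. So $e_n\theta=E\{H\mapsto a_n\}$ for a fixed term $E$ containing $H$. The terms $e_n\theta$ are therefore pairwise distinct, and $\mathcal L$ is not filtering.

The terms $p(X_1,X_2,e_n)$ all generalize one pair. By Lemma 7, no generalization of that pair lies above two of them. Hence no finite set is complete.

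(b) Let $X(\bar t)\in\mathcal L$ with $t_i=\lambda\bar y.V(\bar r)$ and $V\ne X$. Let $\beta$ be the target of $V$. For $r$ of type $\beta$, write $\lceil r\rceil$ for the vacuous abstraction $\lambda\bar y.r$. We first show that, for a free variable $U$ with target $\beta$,
$$U(\lceil r_1\rceil,\lceil r_2\rceil)\in\mathcal L\qquad\text{for all }r_1,r_2\in\mathcal L\text{ of type }\beta.\tag{2}$$

Let $\bar x$ list the loose variables of $r_1$ and $r_2$, and let $u$ and $X'$ be fresh. Apply to $X(\bar t)$ each of the substitutions
$$\{X\mapsto\lambda\bar z.d(X'(z_i,\bar x)),\ V\mapsto\lambda\bar z'.r_1\},\qquad\{X\mapsto\lambda\bar z.d(U(u,z_i)),\ V\mapsto\lambda\bar z'.r_2\}.$$
This shows that $X'(\lceil r_1\rceil,\bar x)$ and $U(u,\lceil r_2\rceil)$ belong to $\mathcal L$. Substituting $\lambda u\bar x.U(u,\lceil r_2\rceil)$ for $X'$ proves (2).

Let $g$ be any $\mathcal L$-generalization of $\lambda xy.x$ and $\lambda xy.y$, where $x,y$ have type $\beta$, and let $\sigma_1,\sigma_2$ be witnesses. We may assume that both witnesses send each variable whose target is not $\beta$ to the same constant. To see this, take the logical relation that is equality of heads at $\beta$ and total at the other base types. It relates every name to itself, and any two terms of a type whose target is not $\beta$. By the fundamental lemma of logical relations [16], the change preserves the head of $g\sigma_i$, and this head determines the term.

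Let $Y:\beta\to\beta\to\beta$ be fresh. Let $\theta$ send the variables just discussed to their constants, and every other variable $Z$ of $g$ to
$$\lambda\bar z.Y\big((Z\sigma_1)(\bar z),(Z\sigma_2)(\bar z)\big).$$
Put
$$g_0=g\theta,\qquad\mu=\{Y\mapsto\lambda uv.Y(Y(u,v),Y(u,v))\},\qquad\iota=\{Y\mapsto\lambda uv.U(\lceil u\rceil,\lceil v\rceil)\}.$$
Substituting the two projections for $Y$ in $g_0$ or $g_0\mu$ recovers the inputs. The substitution $\iota$ is undone by $U\mapsto\lambda uv.Y(u(\bar c),v(\bar c))$. By (2) and (V4), $g_0\mu\iota$ is thus an $\mathcal L$-generalization above $g$.

If $g$ were maximal, we would have $g_0\mu\le g_0\mu\iota\le g\le g_0$, so $g_0\mu\nu=g_0$ for some $\nu$. The head of $g_0$ is $Y$. Hence $Y\nu$ is not a projection, as otherwise $g_0\mu\nu$ would be ground. The parameters of $Y\mu\nu$ therefore occur only at depth at least two.

Now $x$ occurs in $g_0$, always below the root $Y$. Each occurrence of $x$ in $g_0\mu\nu$ is strictly deeper than the occurrence from which it is copied. A shallowest occurrence contradicts $g_0\mu\nu=g_0$. So no generalization is maximal. ∎

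In both parts, the outermost variables stand exactly where the inputs first disagree. Requiring this of generalizations would not remove either obstruction.

### 3.5 Maximality

**Lemma 8.** Every term of a filtering variant $\mathcal L$ is weakly marked.

*Proof.* Call a list $\bar t$ *admissible* if $X(\bar t)\in\mathcal L$. Consider substitutions $X\mapsto\lambda\bar z.d(X'(\ldots))$ by patterns. They show that admissibility does not depend on the target of $X$, passes to sublists, and survives appending a fresh bound variable. By Theorem 2(a), admissible lists are ground. Let $\bar t$ be admissible, with loose variables $\bar x$.

*Step 1: the heads of $\bar t$ are distinct loose variables.* Put $M_i=\lambda\bar z.z_i(\bar c)$. The head of $M_i(\bar t)$ is that of $t_i$ if the latter is loose, and a constant otherwise.

If the assertion fails, there are closed terms $M,M'$ with different heads such that $M(\bar t)$ and $M'(\bar t)$ have the same head $h$. For a repeated loose head, take $M_i$ and $M_j$. For a constant $h$, take $M_i$ and $\lambda\bar z.h(\bar c)$. Both $X\mapsto M$ and $X\mapsto M'$ extend to closed unifiers of
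$$\lambda\bar x.X(\bar t)\qquad\text{and}\qquad\lambda\bar x.h(\lambda\bar y_1.V_1(\bar x,\bar y_1),\ldots,\lambda\bar y_m.V_m(\bar x,\bar y_m)).$$
A substitution more general than both sends $X$ to a term headed by a free variable, so it is not a unifier. This contradicts filtering.

*Step 2: if $t_i=\lambda\bar w.G$ and $w_k(\bar u)$ occurs in $G$, then $\bar u$ is $\bar w$-free and admissible, and its heads are bound in $G$.* Apply
$$X\mapsto\lambda\bar z.z_i(\lambda\bar v_1.X_1(\bar z,\bar v_1),\ldots,\lambda\bar v_m.X_m(\bar z,\bar v_m)).$$
The result is $G$ with each $w_k(\ldots)$ replaced by $X_k(\bar t,\ldots)$. It lies in $\mathcal L$ and is therefore shallow. So $\bar u$ is $\bar w$-free, and $\bar t,\bar u$ is admissible.

Repeat this with $\bar t,\bar u$ in place of $\bar t$. We find that $\bar t,\bar u,\bar u'$ is admissible, where $\bar u'$ is $\bar u$ with the variables bound in $G$ renamed. A head of $\bar u$ not bound in $G$ would appear twice, contrary to Step 1.

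*Step 3: every parameter $w_k$ of $t_i$ occurs in $G$.* Suppose not, and consider
$$\lambda\bar xyy'.X(t_i,y)\qquad\text{and}\qquad\lambda\bar xyy'.X(t_i,y'),$$
with $y,y'$ of type $\alpha$. Let $z\langle r\rangle$ be $z$ applied to a vacuous abstraction of $r$ in place $k$, and to constants elsewhere. The two terms are unified by
$$X\mapsto\lambda zv.p(z\langle d(v)\rangle,z\langle c\rangle)\qquad\text{and by}\qquad X\mapsto\lambda zv.c.$$

Filtering gives a more general unifier $X\mapsto\lambda zv.Z(\bar u)$ with $\bar u$ admissible. No member of $\bar u$ has head $v$, since $y\ne y'$. As $z$ must occur, Step 1 shows that $\bar u$ is a single term $u=\lambda\bar w'.z(\bar r)$.

Both $z\langle d(v)\rangle$ and $z\langle c\rangle$ must then have the form $u(\bar T)$, where $\bar T$ results from substituting $u$ for a variable in terms free of $z$ and $v$. Their $k$-th arguments have different heads. So $r_k=\lambda\bar y.w'_j(\bar u')$ for some $j$, and the heads of $\bar u'$ are among $\bar y$ by Step 2.

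Consequently $d(v)$ results from a $v$-free term by substituting terms with heads among $z,\bar y$. None of these heads occurs in $d(v)$, so nothing was substituted. This is a contradiction.

By induction on size, Steps 1–3 show that admissible lists are weak codes. ∎

**Theorem 3.** Every unitary variant consists of weakly marked terms. No variant properly containing $\mathcal M$ is unitary.

*Proof.* The first statement follows from Lemmas 7 and 8.

Suppose $\mathcal L\supsetneq\mathcal M$ is unitary. By Lemma 8 and its Step 2, there is an admissible weak block $b=\lambda\bar w.G$ in which $w_j$ first occurs before $w_i$, for some $i<j$. Form the block
$$b_0=\lambda ww'.z(\ldots,\lambda\bar y.d(w),\ldots,\lambda\bar y'.d(w'),\ldots).$$
Here $w,w'$ have type $\alpha$, the displayed arguments are in places $i$ and $j$, and the other arguments are constants.

Substituting the marked term $\lambda z.X'(b_0)$ for $X$ in $X(b)$ yields an admissible term $b_1=\lambda ww'.G'$ in which $w'$ occurs first. Then $b_2=\lambda ww'.b_1(w',w)$ is a block, so it is admissible too.

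Let $\bar x$ list their loose variables, and let $M^*$ be $M$ with $z$ replaced by $\lambda ww'.z(w',w)$. By Lemma 1(b) for the code $(b_2)$, the substitution $X\mapsto\lambda z.M$ unifies $\lambda\bar x.X(b_1)$ and $\lambda\bar x.X(b_2)$ exactly when $M^*=M$.

Take a constant $a$ and a closed term $a'\ne a$, both of type $\alpha$. Put $A=d(z(a,a'))$ and $B=d(z(a',a))$, so that $A^*=B$ and $B^*=A$. Then
$$X\mapsto\lambda z.p(z(a,a),z(A,B))\qquad\text{and}\qquad X\mapsto\lambda z.c$$
are unifiers.

Filtering gives a more general unifier $X\mapsto\lambda z.Z(u)$, where $u=\lambda\bar w.z(r,r')$ is a weak block. From $u^*=u$ we get $r'=r^*$. Both $z(a,a)$ and $z(A,B)$ are instances of the body of $u$, so the head of $r$ is a parameter. It has no arguments, because the body binds no variable above it. Hence $r'=r$, which forces $A=B$, a contradiction. ∎

### 3.6 Classification

A free variable is *second-order* if all its arguments have base type. Call a variant $\mathcal L$ *tame* if every $\mathcal L$-generalization lies below one whose free variables are all second-order.

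Call $\mathcal L$ *selective* if it contains $Y(r_1,r_2)$ for every base type $\beta$, every $Y:\beta\to\beta\to\beta$, and all ground $r_1,r_2$ of type $\beta$. The variants $\mathcal S$ and $\mathcal G$ are selective. Selective variants are tame: given witnesses $\sigma_1,\sigma_2$, replace each $Z$ with target $\beta$ by $\lambda\bar z.Y_\beta((Z\sigma_1)(\bar z),(Z\sigma_2)(\bar z))$.

For tame variants, the two obstructions of Theorem 2 are the only obstacles to finite and to minimal complete sets.

**Theorem 4.** Let $\mathcal L$ be a tame variant.

(a) If all terms of $\mathcal L$ are shallow, every pair $s,t$ has a finite mcsg.

(b) If no term of $\mathcal L$ has adjacent variables, every pair $s,t$ has an mcsg.

*Proof.* By tameness, it suffices to consider generalizations whose free variables are second-order. Put $m=|s|+|t|$. We *prune* a generalization by deleting the argument places that neither witness uses. This is a substitution by patterns, so it yields an $\mathcal L$-generalization above the original one.

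(a) In a pruned shallow generalization, each variable has at most $m$ arguments, and each argument is a subterm of $s$ or $t$. The part above the variables is common to $s$ and $t$. Up to renaming there are finitely many such terms, and they form a complete set.

(b) Say that an occurrence in $g$ *survives* $\sigma$ if, whenever it lies in the $k$-th argument of a free variable $X$, the term $X\sigma$ uses its $k$-th parameter. A variable is *live* if one of its occurrences survives.

For closed $\sigma$, let $\mathrm{wt}(g,\sigma)$ count the head occurrences, other than parameters, in the terms $X\sigma$ with $X$ live. Each has its own copy in $g\sigma$, so $\mathrm{wt}(g,\sigma)\le|g\sigma|$. Also $|X\sigma|\le|g\sigma|$ for live $X$. Define the *rank* of a generalization $g$ as the maximum of $\mathrm{wt}(g,\sigma_1)+\mathrm{wt}(g,\sigma_2)$ over all its witnesses.

Let $g'=g\theta$ and let $\rho$ be closed. Every variable occurrence of $g'$ that survives $\rho$ is a copy of one that survives $\rho$ in some $X\theta$, with $X$ live for $\theta\rho$. Therefore
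$$\mathrm{wt}(g,\theta\rho)\ge\mathrm{wt}(g',\rho)+q,\tag{3}$$
where $q$ counts the rigid non-parameter heads that survive $\rho$ in these terms $X\theta$. In particular, instantiation does not increase the rank.

Above any given generalization, choose $g$ of least rank and, subject to that, with the fewest free variables. For all witnesses $\sigma_1,\sigma_2$ of $g$, each variable $X$ of $g$ is live for both and satisfies $X\sigma_1\ne X\sigma_2$. Otherwise, replacing $X$ by one of its two values would give a generalization with fewer variables.

Now let $g'=g\theta$ be a generalization, with witnesses $\rho_1,\rho_2$ attaining its rank. The ranks of $g$ and $g'$ are equal, so $q=0$ in (3) for both $\rho_i$.

Consider a variable $X$ of $g$. The head of $X\theta$ survives, and it is not a parameter because $X\theta\rho_1\ne X\theta\rho_2$. Thus $X\theta=\lambda\bar z.X'(\bar r)$. If $X'\rho_1$ or $X'\rho_2$ uses place $l$, then the head of $r_l$ survives. It is not a free variable, since $g'$ has no adjacent variables. As $q=0$, we have $r_l\in\bar z$.

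Pruning $g'$ therefore gives an instance $g\theta'$ in which each $X\theta'$ applies a free variable to a list of at most $m$ parameters. Up to renaming there are finitely many such instances. Every generalization above $g$ lies below one of them, so some generalization above $g$ is maximal. ∎

By *second-order syntax* we mean the terms whose bound variables have base type and whose free variables are second-order. Constants may still bind variables, as in $c(\lambda x.r)$. All our definitions can be read within this syntax.

**Corollary 1.** The type of every variant of second-order syntax is given by the following table. At arbitrary order, the last three rows give the type of every selective variant.

| The variant | Type |
|---|---|
| consists of the patterns | unitary |
| contains a non-pattern, and only shallow terms | finitary |
| allows nested variables, but no adjacent ones | infinitary |
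| allows adjacent variables | nullary |

In second-order syntax, the patterns are also the only variant in which every unifiable pair has a most general unifier within the variant.

*Proof.* Selective variants are tame. They contain $Y(c,c)$, which is not weakly marked. Theorems 2–4 therefore determine their types.

Within second-order syntax every variant is tame. The proofs of Lemma 7, Theorems 2 and 4, and Step 1 of Lemma 8 stay inside that syntax. There, Step 1 says that a filtering variant contains only patterns. The patterns are unitary [1], which completes the table. Finally, a variant with most general unifiers is filtering, and the patterns have most general unifiers [10]. ∎

Thus $\mathcal S$ is finitary and $\mathcal G$ is infinitary, so nesting does not suffice for nullarity. At higher order it is not necessary either, and tameness cannot be dropped from Theorem 4.

**Example 3.** Fix constants $f:\alpha\to\alpha$ and $a:\alpha$. The *shifts* of a bound variable $y:\alpha$ are the terms $f^n(y)$. The shifts of $z:(\alpha\to\alpha)\to\alpha$ are the terms
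$$z^{(n)}=\lambda k.z(\lambda y.k(f^n(y))).$$
Any other bound variable is its own only shift.

Require the arguments of each free variable to be shifts of distinct bound variables. A shift of a shift is a shift, and passing $\lambda y.N$ to $z^{(n)}$ only shifts $y$ in $N$. Hence (V4) holds by induction on terms, and we obtain a shallow variant.

Its generalizations of $\lambda z.z(\lambda y.a)$ and $\lambda z.a$ are, up to renaming, the terms $g_n=\lambda z.X(z^{(n)})$. Clearly $g_n\le g_{n+1}$. In every instance of $g_{n+1}$, a variable $y$ bound by an argument of $z$ occurs only within $f^{n+1}(y)$. So $g_{n+1}\not\le g_n$, and the variant is nullary.

## 4 Conclusion

Among variants of second-order syntax, the existence of least general generalizations characterizes Miller's patterns. At higher order the patterns can be extended, and the marked terms form a maximal unitary extension. No variant with nested variables has finite complete sets for all problems. An approach to deep AU that needs such sets must therefore give up one of the conditions of Definition 1 or change the notion of generality.

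Three questions remain open. Our procedure for marked lggs is a finite search, and we do not know whether polynomial time suffices. We have not classified the variants that are not tame. Finally, marked terms are filtering by Theorem 1 and Lemma 7, but we do not know whether their unification problem is decidable, as the corresponding problem for marked morphisms is [6].

## References

[1] A. Baumgartner, T. Kutsia, J. Levy, M. Villaret. Higher-order pattern anti-unification in linear time. *J. Automated Reasoning* 58, 2017.

[2] D. M. Cerna, M. Buran. One or nothing: Anti-unification over the simply-typed lambda calculus. arXiv:2207.08918, 2022.

[3] D. M. Cerna, T. Kutsia. A generic framework for higher-order generalizations. *FSCD 2019*, LIPIcs 131, 10:1–10:19.

[4] D. M. Cerna, T. Kutsia. Anti-unification and generalization: A survey. *IJCAI 2023*.

[5] L. Ciobanu, A. D. Logan. The Post Correspondence Problem and equalisers for certain free group and monoid morphisms. arXiv:2002.07574, 2020.

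[6] V. Halava, M. Hirvensalo, R. de Wolf. Marked PCP is decidable. *Theoretical Computer Science* 255, 2001.

[7] R. W. Hasker, U. S. Reddy. Generalization at higher types. *Workshop on the λProlog Programming Language*, 1992.

[8] T. Kutsia, J. Levy, M. Villaret. Anti-unification for unranked terms and hedges. *J. Automated Reasoning* 52, 2014.

[9] T. Libal, D. Miller. Functions-as-constructors higher-order unification: extended pattern unification. *Annals of Mathematics and Artificial Intelligence* 90, 2022.

[10] D. Miller. A logic programming language with lambda-abstraction, function variables, and simple unification. *J. Logic and Computation* 1, 1991.

[11] J. Niederhauser, A. Middeldorp. Unification of deterministic higher-order patterns. arXiv:2601.14211, 2026.

[12] F. Pfenning. Unification and anti-unification in the calculus of constructions. *LICS 1991*.

[13] B. Pientka. Higher-order term indexing using substitution trees. *ACM Trans. Computational Logic* 11, 2009.

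[14] G. D. Plotkin. A note on inductive generalization. *Machine Intelligence* 5, 1970.

[15] J. C. Reynolds. Transformational systems and the algebraic structure of atomic formulas. *Machine Intelligence* 5, 1970.

[16] R. Statman. Logical relations and the typed λ-calculus. *Information and Control* 65, 1985.
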